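\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gam}{\mathrm{Gam}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vb}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Privacy Leakage of Wireless Federated Learning with User Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider federated learning over a Gaussian multiple access channel, where each of $K$ users decides at random whether to transmit and only the transmitting users add privacy noise. For Gaussian noise, Mohamed, Chang and Tandon stated a central differential privacy (DP) leakage of $\mathcal{O}(1/K^{3/4})$. We determine the smallest leakage attainable with any additive noise of the same power. It is attained when each participant draws its noise variance from a shifted Gamma distribution. Our DP bound for this scheme holds in every dimension and allows unequal, data-dependent sampling probabilities and noise powers. It asymptotically halves the earlier bound or better, and it reaches $\mathcal{O}(1/K)$, which no amount of noise can improve. For sampling probability $p$, gradient norm $L$, noise power $\sigma^2$ and dimension $d$, we prove that the optimal leakage in Hellinger distance is
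\[
\frac{L}{\sigma}\sqrt{\frac pK}+\frac{\sqrt{1+x^2}-x+o(1)}{K},\qquad x=\frac{2L\sqrt{Kp}}{\sigma d},
\]
when $Kp\gg\log^2K$. In high dimension, Gaussian noise misses this optimum by a factor of at least $\sqrt{4+\sigma^2/L^2}$ asymptotically. The new scheme keeps the average power and the convergence bounds of the Gaussian scheme.
\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a parameter server (PS) trains a model from gradients that users compute on their own data. When the gradients are sent uncoded over a wireless channel, the PS receives only their sum. Noise added by one user then protects every user, and the differential privacy (DP) leakage decays as $1/\sqrt K$ in the number of users \cite{seif20}. Random participation is a second source of privacy \cite{balle}. Mohamed, Chang and Tandon \cite{source} combined the two for federated stochastic gradient descent (FedSGD). Their main theorem bounds the central leakage in terms of the largest sampling probability and the smallest noise power, and gives $\mathcal{O}(1/K^{3/4})$ after optimization. They left gradient-dependent sampling open.

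A difficulty of this model is that a participant contributes noise as well as a gradient, so the received power carries information about participation. Hasircioglu and G\"und\"uz \cite{hg} keep this power constant, which requires the users to know the number of participants. Self-sampling with a shuffler is analyzed in \cite{girgis}. Liew, Hasegawa and Takahashi \cite{liew} give R\'enyi bounds for uniform self-sampling with equal Gaussian noise shares, under replacement of one user's data, by conditioning on the number of participants. With a trusted curator, data-dependent and non-uniform sampling are studied in \cite{fay,dongge}.

The closest work is that of Feldman, McMillan and Talwar \cite{fmt}. They explain that an observable batch size doubles the sensitivity, and they mask it with a random number of dummy messages. The dummies can be generated by the participants themselves, and their privacy cost can be made small. Our scheme is an analog counterpart of theirs, and our proof of Theorem~\ref{thm:main} has the same plan: analyze the masked quantity jointly with the noisy sum, then apply sampling. Over the air, however, the masked quantity is a real number to which users contribute unequally, and the mask comes out of the same power budget as the noise. Gamma shares are a familiar tool for distributed noise generation \cite{acs,pagh}.

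On the converse side, Gaussian noise is known to be asymptotically optimal for a trusted curator in several senses \cite{dsz,schr,wbp}. In those results the noise stays in place when a user is removed. Here the user's noise leaves with it. This leads to the following questions. \textit{Which noise distribution minimizes the leakage when only the sampled users generate noise? How much must such a system lose relative to a trusted curator?}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Noise & Hellinger leakage, large $d$ & Central DP, best $p$\\ \hline
Gaussian & $\ge(1-o(1))\sqrt{(4L^2/\sigma^2+1)p/K}$ (Lemma \ref{lem:gauss}) & $\mathcal{O}(1/K^{3/4})$ stated in \cite{source}\\ \hline
Random power & $(L/\sigma)\sqrt{p/K}+(1+o(1))/K$ (Theorem \ref{thm:second}) & $\mathcal{O}(1/K)$ (Corollary \ref{cor:uniform})\\ \hline
Any additive & $\ge(L/\sigma)\sqrt{p/K}+(1-o(1))/K$ (Theorem \ref{thm:second}) & $\epsilon_c+\delta_c\ge\frac1{14K}$ (Lemma \ref{lem:floor})\\ \hline
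\end{tabular}
\caption{Leakage per iteration under uniform sampling.}
\label{tab}
\end{table}

\textbf{Main Contributions}: We change only the distribution of the artificial noise in \cite{source}, and obtain the following (see Table~\ref{tab}).
\begin{itemize}
\item Theorem~\ref{thm:main} is a non-asymptotic DP bound that depends on each user's own sampling probability and on the total noise power. It allows gradient-dependent sampling. Theorem~\ref{thm:total} shows that the resulting privacy curve over a long training run is asymptotically optimal.
\item Theorem~\ref{thm:second} gives the first two terms of the optimal leakage, with exact constants, for every dimension and for non-uniform sampling. The second term is the unavoidable cost of participant-generated noise. To our knowledge, this cost had not been determined before, and the converse that identifies it is our main technical contribution.
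\item Lemma~\ref{lem:floor} shows that order $1/K$ is a floor even with unlimited power. Lemma~\ref{lem:gauss} shows that the change of noise is needed: in high dimension Gaussian noise is suboptimal, and it can violate the bound stated in \cite{source}.
\end{itemize}

\textit{Notations:} Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\vb e_1,\dots,\vb e_d$ is the standard basis. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\TV$ is total variation distance. $\Gam(A)$ is the Gamma law with shape $A$ and scale $1$, with $\Gam(0)$ the point mass at $0$. Shapes add under independent sums.

\section{System Model}
\textit{Wireless Channel Model}: We use the model of \cite{source}. Channel gains are known, and each participant inverts its own gain, subject to an average power constraint. Omitting the iteration index, the PS receives
\begin{equation}\label{eq:model}
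\vb y=\sum_{k=1}^K B_k(\vb g_k+\vb n_k)+\vb m,\qquad \vb m\sim\N(\vb 0,N_0\vb I_d),\quad N_0>0.
\end{equation}
Here $B_k\in\{0,1\}$ indicates whether user $k$ transmits, $\vb g_k$ is its gradient, and $\vb n_k$ is its artificial noise. The PS is not told the $B_k$.

\textit{Federated Learning Problem}: In each of $T$ iterations, the PS broadcasts a model, receives \eqref{eq:model}, and takes a gradient step along a rescaled $\vb y$. Losses and datasets are arbitrary, except that $\|\vb g_k\|\le L$.

\textit{Wireless FL with User Sampling}: Under \emph{fixed sampling}, as in \cite{source}, the $B_k$ are Bernoulli$(p_k)$ with $p_k>0$, independent of each other and of the data. User $k$ has a noise power $\sigma_k^2$, with $\sigma_k\le\bar\sigma$. We write
\[
\mu=\sum_kp_k,\qquad s=N_0+\sum_kp_k\sigma_k^2 .
\]
Noise is \emph{admissible} if the $\vb n_k$ are independent of each other and of all else, are drawn afresh from the same laws in each iteration, and satisfy $\E\vb n_k=\vb 0$ and $\E\|\vb n_k\|^2\le d\sigma_k^2$.

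Under \emph{adaptive sampling}, user $k$ computes the triple $(B_k,\vb g_k,\sigma_k)$ from its dataset, the channel gains, the past broadcasts and fresh private randomness. We require only that, for all datasets and histories,
\begin{equation}\label{eq:adaptive}
\|\vb g_k\|\le L,\qquad \sigma_k\le\bar\sigma,\qquad \Pr(B_k=1)\le p_k,\qquad \sum_k\E[B_k\sigma_k^2]\ge u .
\end{equation}
Fixed sampling is a special case, with $u=s-N_0$.

\textit{Random Noise Power}: The scheme has public parameters $\rho\in[0,1)$ and $\theta>0$. A participant privately draws
\begin{equation}\label{eq:scheme}
G_k\sim\Gam\big((1-\rho)\sigma_k^2/\theta\big),\qquad
\vb n_k\mid G_k\sim\N\big(\vb 0,(\rho\sigma_k^2+\theta G_k)\vb I_d\big).
\end{equation}
This noise has mean zero and covariance $\sigma_k^2\vb I_d$. It needs no coordination and no extra transmissions.

\textit{Privacy Definitions}: Let $P$ be the law of what the PS observes, and let $Q_k$ be its law when user $k$ is removed and so never transmits. This is the comparison made in the proof of \cite[Theorem 1]{source}. For two laws, put $\delta_{P,Q}(\epsilon)=\sup_{\mathcal S}[P(\mathcal S)-e^\epsilon Q(\mathcal S)]$.

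\begin{definition}
(Central DP) The observation is $(\epsilon,\delta)$-DP for user $k$ if $\delta_{P,Q_k}(\epsilon)\le\delta$ and $\delta_{Q_k,P}(\epsilon)\le\delta$ for all losses and datasets. It is $(\epsilon_c,\delta_c)$-DP if this holds for every user.
\end{definition}

\begin{definition}
(Hellinger leakage) Let $\gamma(P,Q)^2=4\int(\sqrt{dP}-\sqrt{dQ})^2$. Under fixed sampling, the leakage $\gamma_k$ of user $k$ in one iteration is the supremum of $\gamma(P,Q_k)$ over all gradients of norm at most $L$.
\end{definition}

For $\N(\nu,1)$ and $\N(0,1)$ we have $\gamma^2=8(1-e^{-\nu^2/8})$, so $\gamma\approx\nu$ for small $\nu$. The quantity $1-\gamma^2/8$ is multiplicative over independent observations. Hence $T$ iterations can satisfy $\nu$-Gaussian DP \cite{drs} only if $\nu\ge\gamma_k\sqrt T$.

\section{Main Results \& Discussions}
\subsection{Privacy Analysis for Wireless FedSGD with Random Noise Power}
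We begin with the general guarantee. We then specialize it to uniform sampling and turn to the total leakage.

\begin{theorem}\label{thm:main}
(Non-uniform and adaptive sampling) Assume \eqref{eq:adaptive}. Let $\delta',\delta_\ell\in(0,1)$ and $\eta\in(0,1/2]$, and put
\[
\lambda=\log(2/\delta'),\qquad u_0=u-\bar\sigma^2-\bar\sigma\sqrt{2\lambda u},\qquad u_1=(1-\eta)(1-\rho)u_0 .
\]
Suppose $u_1>\bar\sigma^2$. Use \eqref{eq:scheme} with $\theta=(1-\rho)\eta^2u_0/(2\lambda)$, and define
\begin{equation}\label{eq:nu}
\nu^2=\frac{L^2}{N_0+(1-\eta)u_0}+\frac{8\lambda\bar\sigma^4}{\eta^2(u_1-\bar\sigma^2)^2}.
\end{equation}
The following hold for every dimension $d$ and every user $k$.

(a) If $\epsilon_0=\nu\sqrt{2\log(1.25/\delta_\ell)}\le1$, then one iteration is $(\epsilon_k,\delta_k)$-DP for user $k$, where
\begin{equation}\label{eq:eps}
\epsilon_k=\log\big[1+p_k(e^{\epsilon_0}-1)\big],\qquad\delta_k=p_k(\delta_\ell+4\delta').
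\end{equation}

(b) Let $P^\star=\big((1-p_k)\N(0,1)+p_k\N(\nu,1)\big)^{\otimes T}$ and $Q^\star=\N(0,1)^{\otimes T}$. For every $\epsilon\ge0$, the $T$ received signals are jointly $(\epsilon,\delta)$-DP for user $k$, with
\[
\delta=\max\{\delta_{P^\star,Q^\star}(\epsilon),\delta_{Q^\star,P^\star}(\epsilon)\}+(1+e^\epsilon)T\delta' .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. Part (b) lets one use any accountant for the subsampled Gaussian mechanism.

The bound in \cite[Theorem 1]{source} has the form of $\epsilon_k$ in \eqref{eq:eps}, with $p_k$ replaced by $\max_jp_j/(1-\delta')$ and $\nu$ replaced by
\[
\nu_{\rm old}=\frac{2L}{\sigma_{\min}\sqrt{\mu-\sqrt{K\lambda/2}}},\qquad\sigma_{\min}=\min_j\sigma_j .
\]
To compare the two, take fixed sampling, hold $L,\bar\sigma,N_0,\rho$ constant, and let $s\to\infty$ with $\lambda=o(s)$. For $\eta=(\lambda/s)^{1/4}$, the second term of \eqref{eq:nu} is $\mathcal O(\eta^2/s)$. Therefore
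\begin{equation}\label{eq:nuasym}
\nu=(1+o(1))\,L/\sqrt s .
\end{equation}
This is at most $(1/2+o(1))\nu_{\rm old}$. It also covers cases in which $\nu_{\rm old}$ gives no guarantee, namely when some user adds no noise or when $\mu\le\sqrt{K\lambda/2}$. The comparison is asymptotic, and with few participants the second term of \eqref{eq:nu} can dominate.

\begin{corollary}\label{cor:uniform}
(Uniform sampling) Under fixed sampling, let $p_k=p$, $\sigma_k=\sigma$ and $Kp\ge256\lambda(1+L^2/\sigma^2)$. With $\rho=\eta=1/2$, one iteration is $(\epsilon_c,5p\delta')$-DP, where
\[
\epsilon_c\le\frac{5L}{\sigma}\sqrt{\frac{\lambda p}K}+\frac{80\lambda}K .
\]
\end{corollary}

For fixed $L/\sigma$, the smallest permitted $p$ gives $\epsilon_c=\mathcal O(\lambda/K)$. So does any permitted $p$ if $\sigma^2\ge KpL^2$. Both choices trade accuracy for privacy. Access to small $p$ comes from a multiplicative tail bound and is not new in itself (compare \cite{girgis,liew}). The next lemma shows that the exponent cannot be raised further.

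\begin{lemma}\label{lem:floor}
(Leakage floor) Under fixed sampling with $\mu\ge\max\{1,\sqrt{N_0}/L\}$, let the users add independent, data-independent noise with arbitrary laws and no power constraint. If one iteration is $(\epsilon_c,\delta_c)$-DP, then $\epsilon_c+\delta_c\ge1/(14K)$.
\end{lemma}

Lemma~\ref{lem:floor} is proved in Appendix~\ref{app:lemmas}. We next compare noise laws at equal power over a whole run. Let $\delta_k^{(T)}(\epsilon)$ be the smallest $\delta$ for which the $T$ received signals are $(\epsilon,\delta)$-DP for user $k$.

\begin{theorem}\label{thm:total}
(Optimal total leakage) Under fixed sampling, hold $L,\bar\sigma,N_0$ constant and let $d$ vary arbitrarily. Suppose $s\to\infty$ and $p_kL\sqrt{T/s}\to\nu_\infty\in(0,\infty)$. For all admissible noise and all $\epsilon\ge0$,
\[
\liminf\delta_k^{(T)}(\epsilon)\ge\Phi\Big(\frac{\nu_\infty}2-\frac\epsilon{\nu_\infty}\Big)-e^\epsilon\,\Phi\Big(-\frac{\nu_\infty}2-\frac\epsilon{\nu_\infty}\Big).
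\]
If $\log T=o(s)$, then \eqref{eq:scheme} attains this limit, for any fixed $\rho\in[0,1)$ and with a $\theta$ that does not depend on $k$.
\end{theorem}

The proof is in Appendix~\ref{app:total}. The limit is the privacy curve of a trusted curator who samples in the same way and adds Gaussian noise of variance $s$.

\subsection{The Optimal Leakage to Second Order}
The absence of a curator appears in the next term. For equal noise powers, define
\[
\gamma^*=\inf_{\text{admissible noise}}\ \max_k\ \gamma_k/p_k .
\]
The infimum includes noise that is asymmetric, heavy-tailed, dependent across coordinates, or different for each user.

\begin{theorem}\label{thm:second}
(Optimal leakage in every dimension) Under fixed sampling with $\sigma_k=\sigma>0$, hold $L,\sigma,N_0$ constant and let $\mu\to\infty$. Let $K$, $d$ and the $p_k$ vary arbitrarily, subject to $\log(1/\min_kp_k)=o(\sqrt\mu)$. Then
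\begin{equation}\label{eq:second}
\gamma^*=\frac L{\sqrt s}+\sqrt{\frac1{\mu^2}+\frac{4L^2}{sd^2}}-\frac{2L}{d\sqrt s}+o\Big(\frac1\mu\Big).
\end{equation}
For every fixed $\rho\in[0,1)$, the scheme \eqref{eq:scheme} with a suitable $\theta$ attains \eqref{eq:second}.
\end{theorem}

Appendix~\ref{app:second} proves the theorem. Setting $p_k=p$ and multiplying by $p$ gives the formula in the abstract. There is a transition at $d\asymp\sqrt\mu$. For $d\ll\sqrt\mu$, participant-generated noise costs nothing at this order. For $d\gg\sqrt\mu$, it adds $(1+o(1))/K$ to the leakage under uniform sampling.

The proof explains the formula. Put $a=L/\sqrt s$ and $b=1/\mu$. If the total noise power has relative variance $v\asymp a$, then
\begin{equation}\label{eq:tradeoff}
\frac{\gamma_k^2}{p_k^2}\le a^2+\frac{b^2+a^2v^2}{v+2/d}+o(a^3).
\end{equation}
A larger $v$ hides the user's contribution $b$ to the power. It also creates iterations with little noise, which the PS can recognize and exploit. The converse shows that no admissible noise avoids this tradeoff.

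\begin{lemma}\label{lem:gauss}
(Gaussian noise) Under fixed sampling, let $\vb n_j\sim\N(\vb 0,\sigma^2\vb I_d)$ for all $j$, and put $I=4L^2/s+1/\mu$. With all other parameters fixed,
\[
\liminf_{d\to\infty}\gamma_k\ge p_k\sqrt{\frac{I}{1+I}},\qquad
\liminf_{d\to\infty}\ \sup_{\vb g_1,\dots,\vb g_K}\TV(P,Q_k)\ge p_k\max_r\Pr\Big(\sum_{j\ne k}B_j=r\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. As $\mu\to\infty$, the first bound exceeds \eqref{eq:second} by the factor $\sqrt{4+\sigma^2/L^2}$. The $4$ is the doubling of sensitivity described in \cite{fmt}, and it is specific to the removal of a user.

\begin{remark}
The second bound shows that \cite[Theorem 1]{source} does not hold in all dimensions. Take $K=100$, $p=1/2$, $\sigma=100L$ and $\delta'=\delta_\ell=10^{-5}$. That theorem would give $\TV\le\epsilon_c+\delta_c<0.01$. Lemma~\ref{lem:gauss} gives $\TV>0.039$ for large $d$. The cause is that the proof in \cite{source} applies the Gaussian mechanism guarantee to two participant sets with different noise variances. None of our proofs uses that theorem.
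\end{remark}

\subsection{Convergence Rate and Local Privacy}
Under fixed sampling, and given the participants and their gradients, \eqref{eq:scheme} leaves the mean and covariance of $\vb y$ unchanged. The convergence analysis in \cite[Theorems 2 and 3]{source} uses the noise only through these two moments, so it carries over as it stands. The same is true of the average transmit power.

Each $\vb n_k$ is also the sum of $\N(\vb 0,\rho\sigma_k^2\vb I_d)$ and an independent vector. A transmission observed in isolation therefore keeps the local DP guarantee of the Gaussian mechanism with variance $\rho\sigma_k^2$. In Theorems~\ref{thm:total} and~\ref{thm:second}, $\rho$ can be any constant below $1$.

\section{Conclusion \& Future Directions}
Randomizing the noise power gives wireless FL with user sampling the asymptotic privacy curve of a trusted curator. The remaining loss is given by \eqref{eq:second}, and no admissible noise reduces it.

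Several questions remain. The scheme meets an average power constraint but uses occasional bursts of size about $\theta$, and the optimum under a peak constraint is open. Our second-order result concerns Hellinger distance and equal noise powers. It would be useful to extend it to $(\epsilon,\delta)$-DP and to unequal powers. Finally, our converses do not cover encoders whose noise depends on the data.

\appendices
\section{Gaussian Mechanism and Related Tools}
Write $(P,Q)\preceq(P',Q')$, and call $(P,Q)$ dominated by $(P',Q')$, if $\delta_{P,Q}(\epsilon)\le\delta_{P',Q'}(\epsilon)$ for all real $\epsilon$. Let $\mathsf G_\nu=(\N(\nu,1),\N(0,1))$. We use three known facts.

\textbf{(F1)} \cite{drs,zdw} Domination is equivalent to the existence of one randomized map that takes $P'$ to $P$ and $Q'$ to $Q$. It is therefore preserved by swapping both pairs, and by applying $(P,Q)\mapsto((1-p)Q+pP,Q)$ to both pairs. A mixture of pairs dominated by $(P',Q')$ is dominated by $(P',Q')$. An adaptive composition is dominated by the product of the dominating pairs. The product of $\mathsf G_{\nu_1}$ and $\mathsf G_{\nu_2}$ is dominated by $\mathsf G_\nu$ with $\nu^2=\nu_1^2+\nu_2^2$.

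\textbf{(F2)} \cite{drs}, \cite[Theorem A.1]{dr} If $\|\vb g\|/\sqrt S\le\nu$, then $(\N(\vb g,S\vb I),\N(\vb 0,S\vb I))\preceq\mathsf G_\nu$. If $\epsilon_0=\nu\sqrt{2\log(1.25/\delta)}\le1$, then $\delta_{\mathsf G_\nu}(\epsilon_0)\le\delta$.

\textbf{(F3)} \cite[Theorem 4.1]{gll} Let $P\propto e^{-F}$ and $Q\propto e^{-\tilde F}$ on a convex set. If $F$ and $\tilde F$ are $m$-strongly convex and $F-\tilde F$ is $H$-Lipschitz, then $(P,Q)\preceq\mathsf G_{H/\sqrt m}$.

For the converses we use a variant of the Chapman--Robbins bound \cite{cr}. If $P=(1-p)Q+pQ^+$, then every square-integrable $f$ satisfies
\begin{equation}\label{eq:var}
\frac{\gamma(P,Q)^2}{p^2}\ge2\big(\E_{Q^+}f-\E_Qf\big)-\Big(1-\frac p2\Big)\E_Qf^2-\frac p2\,\E_{Q^+}f^2 .
\end{equation}
Indeed, write $P,Q$ for densities and put $M=(P+Q)/2$. Then $4(\sqrt P-\sqrt Q)^2\ge(P-Q)^2/M\ge2pf(P-Q)-p^2f^2M$, and integration gives \eqref{eq:var}.

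\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:uniform}}\label{app:main}
Fix the datasets, the history and the user $k$. Transmitting with $(\vb g_k,\sigma_k)=(\vb 0,0)$ is the same as staying silent, so we may assume $\Pr(B_k=1)=p_k$. Then $P=(1-p_k)Q+p_kQ^+$, where $Q=Q_k$ and $Q^+$ is the law of $\vb y$ given $B_k=1$.

\textit{Step 1: The other users.} Let $U=\sum_{j\ne k}B_j\sigma_j^2$. Its terms are independent and lie in $[0,\bar\sigma^2]$, and $\E U\ge u-\bar\sigma^2$. The Chernoff bound gives $\Pr(U<\E U-\bar\sigma\sqrt{2\lambda\E U})\le e^{-\lambda}$. The function $x-\bar\sigma\sqrt{2\lambda x}$ increases wherever it is positive, so $\Pr(U<u_0)\le e^{-\lambda}$.

Put $A=(1-\rho)u_0/\theta=2\lambda/\eta^2>1$. Given their triples, the other participants have total noise variance $\rho U+\theta\,\Gam((1-\rho)U/\theta)$. If $U\ge u_0$, this is $\rho u_0+\theta\,\Gam(A)$ plus an independent nonnegative remainder. Let $\vb r$ be the sum of their gradients plus a centered Gaussian vector whose variance is this remainder, taken to be zero if $U<u_0$. The law of $\vb r$ does not involve user $k$.

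Condition on $(\vb g_k,\sigma_k)$, and set
\[
c=\frac{\rho\sigma_k^2}\theta,\quad\kappa=\frac{(1-\rho)\sigma_k^2}\theta,\quad X_0\sim\Gam(A),\quad X_1\sim c+\Gam(A+\kappa),\quad S(x)=N_0+\rho u_0+\theta x .
\]
Outside an event of probability at most $e^{-\lambda}$, the received signal can be coupled to equal
\begin{equation}\label{eq:ideal}
\vb r+\sqrt{S(X_0)}\,\vb z\quad(k\text{ silent}),\qquad\vb r+\vb g_k+\sqrt{S(X_1)}\,\vb z\quad(k\text{ transmits}),
\end{equation}
where $\vb r$, $X_i$ and $\vb z\sim\N(\vb 0,\vb I_d)$ are independent.

Let $x_0=(1-\eta)A=u_1/\theta$, which exceeds $c$. The Gamma lower tail bound gives $\Pr(X_1<x_0)\le\Pr(X_0<x_0)\le e^{-A\eta^2/2}=e^{-\lambda}$. Let $\tilde X_i$ be $X_i$ conditioned on $X_i\ge x_0$. Let $\tilde Q$ and $\tilde Q^+$ be the laws in \eqref{eq:ideal} with $\tilde X_i$ in place of $X_i$, the latter averaged over $(\vb g_k,\sigma_k)$ given $B_k=1$. Then
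\begin{equation}\label{eq:tv}
\TV(Q,\tilde Q)\le\delta',\qquad\TV(Q^+,\tilde Q^+)\le\delta' .
\end{equation}

\textit{Step 2: Releasing the noise power.} Up to a constant, the negative log-density of $\tilde X_1^{1/2}$ on $[\sqrt{x_0},\infty)$ is
\[
F_1(w)=w^2-\log w-(A+\kappa-1)\big[\log(w-\sqrt c)+\log(w+\sqrt c)\big].
\]
That of $\tilde X_0^{1/2}$ is $F_0$, obtained by setting $c=\kappa=0$. Both are $2$-strongly convex. With $x=w^2$,
\[
(F_0-F_1)'(w)=\frac{2\sqrt x}{x-c}\Big(\kappa+\frac{(A-1)c}x\Big).
\]
This is nonnegative and nonincreasing in $x$. Its value at $x_0$ is at most
\[
\frac{2\sqrt A\,(c+\kappa)}{\sqrt{1-\eta}\,(x_0-c)}\le\frac{2\sqrt{2A}\,\bar\sigma^2}{u_1-\bar\sigma^2}.
\]
By (F3), the laws of $(\tilde X_1,\tilde X_0)$ are dominated by $\mathsf G_{\nu_2}$, where $\nu_2^2=4A\bar\sigma^4/(u_1-\bar\sigma^2)^2$. This is the second term of \eqref{eq:nu}.

\textit{Step 3: Releasing the signal.} For $x\ge x_0$ we have $S(x)\ge N_0+(1-\eta)u_0$. By (F2), the pair $(\N(\vb g_k,S(x)\vb I),\N(\vb 0,S(x)\vb I))$ is dominated by $\mathsf G_{\nu_1}$, where $\nu_1^2$ is the first term of \eqref{eq:nu}. Compose the two releases, discard $x$, add $\vb r$, and average over $(\vb g_k,\sigma_k)$. By (F1), $(\tilde Q^+,\tilde Q)\preceq\mathsf G_\nu$.

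\textit{Step 4: Sampling.} By (F2) and \eqref{eq:tv}, both $\delta_{Q^+,Q}(\epsilon_0)$ and $\delta_{Q,Q^+}(\epsilon_0)$ are at most $\delta_0=\delta_\ell+4\delta'$. Hence, for every event $\mathcal S$,
\[
(1-p_k+p_ke^{-\epsilon_0})Q(\mathcal S)-p_ke^{-\epsilon_0}\delta_0\le P(\mathcal S)\le e^{\epsilon_k}Q(\mathcal S)+p_k\delta_0 .
\]
Since $1-p_k+p_ke^{-\epsilon_0}\ge e^{-\epsilon_k}\ge e^{-\epsilon_0}$, part (a) follows.

For (b), replace $(P,Q)$ by $((1-p_k)\tilde Q+p_k\tilde Q^+,\tilde Q)$ in every iteration and for every history. By (F1), the modified transcripts are dominated by $(P^\star,Q^\star)$. By \eqref{eq:tv}, each is within $T\delta'$ of the true transcript in total variation. This proves (b).

For Corollary~\ref{cor:uniform}, take $u=\mu\sigma^2$ and $\delta_\ell=\delta'$. From $\mu\ge256\lambda\ge256\log2$ we get $u_0\ge0.9u$ and $u_1-\sigma^2\ge u/5$. Thus
\[
\epsilon_0\le\nu\sqrt{2\lambda}\le2.2\,\frac L\sigma\sqrt{\frac\lambda\mu}+\frac{40\lambda}\mu\le1,
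\]
and $\epsilon_c\le2p\epsilon_0$ gives the claim. \hfill$\square$

\section{Proofs of Lemma \ref{lem:floor} and Lemma \ref{lem:gauss}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:floor}]
Let $\varphi_k$ be the characteristic function of the first coordinate of $\vb n_k$. Put $z_k^\pm(\omega)=p_k(1-e^{\pm i\omega L}\varphi_k(\omega))$ and $\omega_0=\min\{1/L,1/\sqrt{N_0}\}$. The triangle inequality gives
\[
\sum_k\big(|z_k^+(\omega_0)|+|z_k^-(\omega_0)|\big)\ge2\mu\sin(\omega_0L)\ge\mu\omega_0L\ge1 .
\]
Each $z_k^\pm$ is continuous and vanishes at $0$. So for one sign and some $\omega\le\omega_0$, the numbers $z_k=z_k^\pm(\omega)$ satisfy $\sum_k|z_k|=1/2$.

Give every user the gradient $\pm L\vb e_1$ with that sign, and choose $k$ with $|z_k|\ge1/(2K)$. Comparing the characteristic functions of $y_1$ at $\omega$,
\[
2\,\TV(P,Q_k)\ge e^{-N_0\omega^2/2}\,|z_k|\prod_{j\ne k}|1-z_j|\ge\frac1{4\sqrt e\,K}.
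\]
Finally, $(\epsilon_c,\delta_c)$-DP implies $\TV\le1-e^{-\epsilon_c}+\delta_c\le\epsilon_c+\delta_c$, and $8\sqrt e<14$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Take $\vb g_k=L\vb e_1$ and $\vb g_j=-L\vb e_1$ for $j\ne k$. Let $R=\sum_jB_j$ and $R'=\sum_{j\ne k}B_j$. As $d\to\infty$, the average of $y_2^2,\dots,y_d^2$ tends in probability to $N_0+R\sigma^2$. Thus $R$ can be recovered with vanishing error probability. Both distances decrease under processing and are continuous in total variation, so it suffices to bound them for the observation $(R,y_1)$.

The law of $R'$ is unimodal, so $\TV(R'+B_k,R')=p_k\max_r\Pr(R'=r)$. This is the second claim.

For the first, let $f=(2L/s)(y_1+RL)+(R-\E R')/\mu$. Since $y_1+RL$ equals $2LB_k$ plus noise, $f$ has mean $0$ under $Q_k$ and mean $I$ given $B_k=1$. The weighted second moment in \eqref{eq:var} is at most $I+I^2$. Applying \eqref{eq:var} to $f/(1+I)$ gives $\gamma^2/p_k^2\ge I/(1+I)$.
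\end{proof}

\section{Proof of Theorem \ref{thm:total}}\label{app:total}
Put $a=L/\sqrt s$. The hypotheses force $T\to\infty$.

\textit{Achievability.} Apply Theorem~\ref{thm:main}(b) with $\delta'=T^{-2}$ and $\eta=(\lambda/s)^{1/4}$. Then $T\delta'\to0$, and $\nu/a\to1$ by \eqref{eq:nuasym}. Under $Q^\star$, the likelihood ratio is $\Lambda=\prod_t(1+z_t)$, where $z_t=p_k(e^{\nu Z_t-\nu^2/2}-1)$ and the $Z_t$ are independent standard normals.

We have $\E z_t=0$, $T\E z_t^2\to\nu_\infty^2$ and $T\E z_t^4\to0$. Hence $\sum z_t\Rightarrow\N(0,\nu_\infty^2)$, while $\sum z_t^2\to\nu_\infty^2$ and $\max|z_t|\to0$ in probability. It follows that $\log\Lambda\Rightarrow\N(-\nu_\infty^2/2,\nu_\infty^2)$. The two divergences in Theorem~\ref{thm:main}(b) equal $1-\E\min\{\Lambda,e^\epsilon\}$ and $\E(1-e^\epsilon\Lambda)_+$. Both converge to $\delta_{\mathsf G_{\nu_\infty}}(\epsilon)$, which is the stated limit.

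\textit{Converse.} Set the gradients of all users other than $k$ to zero. Let $V$ be coordinate $i$ of $\vb y/\sqrt s$ when $k$ is silent, and put $V^+=V+n_{k,i}/\sqrt s$. By averaging over $i$, choose a coordinate with $\E V^2+\E n_{k,i}^2/\sqrt s\le1+o(1)$. In particular, $\E(V^+-V)^2\to0$.

Fix $M>3$, let $f$ clip its argument to $[-M,M]$, and put $c_M=1-2/(M-1)^2$. For large $s$, Chebyshev's inequality gives $\E[f(V^++a)-f(V^+-a)]\ge2ac_M$. So for one sign, $\pm[\E f(V^+\pm a)-\E f(V)]\ge ac_M$. Give user $k$ the gradient $\pm L\vb e_i$ in every iteration, and consider
\[
\pm T^{-1/2}\sum_t\big[f(y_{t,i}/\sqrt s)-\E f(V)\big].
\]
Its mean is $0$ under $Q_k$ and at least $c_M\nu_\infty-o(1)$ under $P$. Its two variances differ by $o(1)$ and are at most $1+o(1)$.

Pass to a subsequence on which the variances converge, and add an independent Gaussian to make their limit $1$. The summands are independent and bounded, so the central limit theorem applies. Thresholding at any $x$ gives
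\[
\liminf\delta_k^{(T)}(\epsilon)\ge\Phi(c_M\nu_\infty-x)-e^\epsilon\Phi(-x).
\]
Let $M\to\infty$ and take $x=\nu_\infty/2+\epsilon/\nu_\infty$. \hfill$\square$

\section{Proof of Theorem \ref{thm:second}}\label{app:second}
Put $a=L/\sqrt s$, $b=1/\mu\asymp a^2$ and $v^*=\sqrt{b^2/a^2+4/d^2}-2/d=\mathcal O(a)$. The claim is equivalent to
\[
(\gamma^*)^2=a^2+2a^2v^*+o(a^3).
\]
By passing to subsequences, we may assume one of two cases. In the \emph{low-dimensional case}, $ad\to0$, and then $v^*=o(a)$. In the \emph{high-dimensional case}, $1/d=\mathcal O(a)$, and then $v^*\asymp a$. All estimates below are uniform in $k$ and in the gradients.

\subsection{Achievability}
Use \eqref{eq:scheme} with $\theta=sv/(1-\rho)$, where $v=a$ in the low-dimensional case and $v=v^*$ in the other. It suffices to prove \eqref{eq:tradeoff}. Indeed, in the first case the fraction in \eqref{eq:tradeoff} is $\mathcal O(a^4d)=o(a^3)$. In the second it equals $2a^2v^*$, because $b^2=a^2(v^{*2}+4v^*/d)$.

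\textit{Step 1: Reduction.} Let $\vb g=\vb g_k$, $U=\sigma^2\sum_{j\ne k}B_j$ and $\vb y'=\vb y-\sum_{j\ne k}B_j\vb g_j$. Given $U$, the subtracted sum is independent of $(B_k,\vb y')$. So $\vb y$ is a post-processing of $(U,\vb y')$.

Put $A=(1-\rho)U/\theta$, and write the total noise variance as $S=N_0+\rho U+\theta X$. Let $Q$ and $Q^+$ be the laws of $(U,X,\vb y')$ when $k$ is silent and when it transmits. Given $U$, the variable $X$ has law $\Gam(A)$ under $Q$ and $c+\Gam(A+\kappa)$ under $Q^+$. Here $c=\rho r$, $\kappa=(1-\rho)r$ and $r=\sigma^2/\theta\asymp a$.

Let $\mathcal E=\{U\ge s/2,\ A/2\le X\le2A\}$. On $\mathcal E$ we have $1/A=\mathcal O(a)$ and $S\ge s/4$. By Chernoff bounds, $\mathcal E^c$ has probability $e^{-\Omega(1/a)}$ under both laws. Put $\Lambda=1_{\mathcal E}\,dQ^+/dQ$.

Expectations below are under $Q$. We write $\mathcal O_*(x)$ for a random variable whose $L^q$ norm is $\mathcal O(x)$ for every fixed finite $q$.

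\textit{Step 2: The likelihood ratio.} Let $\chi=(X-A)/\sqrt A$ if $U\ge s/2$, and $\chi=0$ otherwise. Write $\vb g=a_g\sqrt s\,\vb e$ with $\|\vb e\|=1$ and $0\le a_g\le a$, and let $Z=\langle\vb e,\vb y'\rangle/\sqrt s$. Standard moment bounds and the identity $\theta^2A=vUs$ give
\[
\chi,Z=\mathcal O_*(1),\qquad U/s=1+\mathcal O_*(a),\qquad S/s=1+\sqrt v\,\chi+\mathcal O_*(a).
\]
On $\mathcal E$, write $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ is the ratio of the densities of $X$ given $U$. Since $\log\Gamma(A+\kappa)-\log\Gamma(A)=\kappa\log A+\mathcal O(\kappa/A)$,
\begin{align*}
\log\Lambda_1&=(A+\kappa-1)\log(1-c/X)+c+\kappa\log(X/A)+\mathcal O(r/A)\\
&=c(1-A/X)+\kappa\log(X/A)+\mathcal O(r/A)\\
&=r\chi/\sqrt A+\mathcal O\big(a^2(1+\chi^2)\big).
\end{align*}
The second line is uniformly $\mathcal O(a)$, and $r/\sqrt A=(\sigma^2/s)/\sqrt{vU/s}$. Hence $\Lambda_1=1+b\chi/\sqrt v+\mathcal O_*(a^2)$ on $\mathcal E$.

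The other factor is $\Lambda_2=\exp(\langle\vb g,\vb y'\rangle/S-\|\vb g\|^2/(2S))$. Given $(U,X)$ in $\mathcal E$, the variable $\langle\vb g,\vb y'\rangle/S=a_gZs/S$ is a centered Gaussian with variance at most $4a^2$. So $\Lambda_2=1+a_gZ(1-\sqrt v\chi)+\mathcal O_*(a^2)$ on $\mathcal E$.

Multiply the two expansions and condition on $(U,\vb y')$, denoting conditional expectation by a bar. Since $\mathcal E^c$ has exponentially small probability,
\begin{equation}\label{eq:expand}
\bar\Lambda-1=a_gZ+R,\qquad R=\bar\chi\big(b/\sqrt v-a_g\sqrt v\,Z\big)+\mathcal O_*(a^2)=\mathcal O_*(a^{3/2}).
\end{equation}

\textit{Step 3: The Hellinger distance.} The law of $(U,\vb y')$ with user $k$ present is the sum of $(1-p_k+p_k\bar\Lambda)Q$ and a measure of mass $p_kQ^+(\mathcal E^c)$. By the triangle inequality, dropping the latter changes $\gamma$ by at most $2\sqrt{p_kQ^+(\mathcal E^c)}$. This is $o(p_ka^2)$ by the assumption on $\min_kp_k$.

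Uniformly for $x\ge-1$, we have $4(\sqrt{1+x}-1)^2=x^2-x^3/2+\mathcal O(x^4)$. Apply this with $x=p_k(\bar\Lambda-1)$. By \eqref{eq:expand} and $\E Z^3=0$, the third moment of $\bar\Lambda-1$ is $\mathcal O(a^{7/2})$ and the fourth is $\mathcal O(a^4)$. Also
\[
\E(\bar\Lambda-1)^2=2a_g\E[Z(\bar\Lambda-1)]-a_g^2\E Z^2+\E R^2,
\]
where $\E[Z(\bar\Lambda-1)]=a_gQ^+(\mathcal E)\le a_g$ and $\E Z^2=1-\mathcal O(a^2)$. Therefore
\begin{equation}\label{eq:hell}
\gamma(P,Q_k)^2/p_k^2\le a^2+\E R^2+o(a^3).
\end{equation}

\textit{Step 4: What the PS learns about the power.} Let $\tau=\|\vb y'\|^2/(ds)$. The variable $\bar\chi$ depends only on $(U,\tau)$. By spherical symmetry,
\begin{equation}\label{eq:R}
\E R^2\le(b^2/v)\,\E\bar\chi^2+a^2v\,\E[\bar\chi^2\tau]+o(a^3).
\end{equation}
The van Trees inequality \cite{gl} bounds the mean squared error of any estimator below by $1/(J+\E I)$. Here $J$ is the Fisher information of a smooth prior vanishing at the ends of its support, and $I$ is that of the observation. Apply it to the estimation of $X$ from $\vb y'$, for a given $U\ge s/2$. Then $J=1/(A-2)$ and $I=d\theta^2/(2S^2)$. Since $S\ge U(\rho+(1-\rho)X/A)$, convexity gives $\E[S^{-2}|U]\le U^{-2}A^2/((A-1)(A-2))$. Thus
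\[
\E[(\chi-\bar\chi)^2\mid U]\ge\frac{1-\mathcal O(a)}{1+dvs/(2U)} .
\]
As $U/s\to1$ in probability and $\E\chi^2\le1$, we obtain $\E\bar\chi^2\le v/(v+2/d)+o(1)$.

Finally, $\E[\bar\chi^2\tau]=\E\bar\chi^2+o(1)$ by the Cauchy--Schwarz inequality. In the high-dimensional case this is because $\tau\to1$ in $L^2$. In the low-dimensional case it is because $\bar\chi\to0$ in $L^2$ and $\bar\chi\tau=\mathcal O_*(1)$. Substituting in \eqref{eq:R} and \eqref{eq:hell} proves \eqref{eq:tradeoff}.

\subsection{Converse}
Fix any admissible noise, and divide all signals by $\sqrt{ds}$. Put
\[
\boldsymbol\xi_0=\frac{\vb m}{\sqrt{ds}},\quad\boldsymbol\xi_j=\frac{B_j\vb n_j}{\sqrt{ds}},\quad\vb W=\sum_{j=0}^K\boldsymbol\xi_j,\quad\vb W_k=\vb W-\boldsymbol\xi_k,\quad\vb W_k^+=\vb W_k+\frac{\vb n_k}{\sqrt{ds}} .
\]
Then $\E\|\vb W\|^2=\sum_j\E\|\boldsymbol\xi_j\|^2\le1$. Give user $k$ the gradient $L\vb e$, with $\vb e\in\{\pm\vb e_1,\dots,\pm\vb e_d\}$, and give all other users zero. The PS observes $\vb W_k$ if $k$ is silent, and $\vb W_k^++\Delta\vb e$ if it transmits, where $\Delta=a/\sqrt d$. We apply \eqref{eq:var} for each $\vb e$ and average, denoting the average by $\E_{\vb e}$.

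The test $f(\vb x)=a\sqrt d\langle\vb e,\vb x\rangle$ gives $\gamma_k^2/p_k^2\ge a^2-a^4$. This settles the low-dimensional case. From now on, $1/d=\mathcal O(a)$.

\textit{Step 1: The test function.} Let $\zeta(\tau)=1-e^{1-\tau}$. Let $\omega(\tau)=1-1/\tau$ for $\tau\ge1/5$, extended to $[0,1/5)$ by its quadratic Taylor polynomial at $1/5$. On $(0,1/5)$ we have $1-1/\tau\le\omega\le-4$. Hence $\tau\omega^2\le(\tau-1)\omega$ for all $\tau\ge0$.

The function $\psi(\tau)=(\tau-1)\omega(\tau)-\zeta(\tau)^2$ is continuous, tends to infinity, and is positive for $\tau\ne1$. For $\tau\ge1/5$, positivity follows from $|\zeta|\le|\log\tau|<|\tau-1|/\sqrt\tau$, where the first inequality holds because $0<\zeta'\le1/\tau$. For $\tau<1/5$, it follows from $(\tau-1)\omega\ge3.2>(e-1)^2$.

Choose $\alpha,\beta\in(0,1]$ so that $(\beta,1-\alpha)$ is the unit vector in the direction $(b,2a/d)$. Then $\beta^2=2\alpha-\alpha^2$, $\beta$ is bounded away from zero, and
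\begin{equation}\label{eq:angle}
\beta b-2\alpha a/d=av^* .
\end{equation}
Put $\phi=1-\alpha\omega$ and
\[
F_{\vb e}(\vb x)=\sqrt d\,\langle\vb e,\vb x\rangle\,\phi(\|\vb x\|^2)+\beta\,\zeta(\|\vb x\|^2).
\]
The first term looks for the gradient and gives more weight to quiet iterations. The second looks for the user's noise power.

Expanding, $2\phi-\tau\phi^2=2-\tau+2\alpha(\tau-1)\omega-\alpha^2\tau\omega^2\ge2-\tau+\beta^2(\tau-1)\omega$. Therefore
\begin{equation}\label{eq:point}
H(\tau):=\tau\phi^2+\beta^2\zeta^2\le2\phi-2+\tau-\beta^2\psi .
\end{equation}

\textit{Step 2: Moments of the test.} Let $f$ be $\phi$, $\zeta$, or a product of two of these. Then $|f|+(1+\tau)|f'|+(1+\tau)^2|f''|$ is bounded by an absolute constant. So the Hessian of $\vb x\mapsto f(\|\vb x\|^2)$ has norm $\mathcal O(1/(1+\|\vb x\|^2))$. With $\tau=\|\vb x\|^2$ and $z=\sqrt d\langle\vb e,\vb x\rangle$, Taylor's theorem gives
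\[
f(\|\vb x+\Delta\vb e\|^2)=f(\tau)+\frac{2az}df'(\tau)+\mathcal O\Big(\frac{a^2}{d(1+\tau)}\Big).
\]
Under $\E_{\vb e}$, the variable $z$ is symmetric with second moment $\tau$. The shift by $\Delta\vb e$ takes $z$ to $z+a$. Hence, uniformly in $\vb x$,
\begin{align*}
\E_{\vb e}F_{\vb e}(\vb x)&=\beta\zeta,&\E_{\vb e}F_{\vb e}(\vb x+\Delta\vb e)&=\beta\zeta+a\phi+2a\tau\phi'/d+\mathcal O(a^3),\\
\E_{\vb e}F_{\vb e}(\vb x)^2&=H,&\E_{\vb e}F_{\vb e}(\vb x+\Delta\vb e)^2&=H+2a\beta\phi\zeta+\mathcal O(a^2).
\end{align*}
Let $\tau^-=\|\vb W_k\|^2$ and $\tau^+=\|\vb W_k^+\|^2$. The increment $\vb W_k^+-\vb W_k$ is centered, is independent of $\vb W_k$, and has second moment at most $\sigma^2/s$. The Hessian bound therefore also gives
\begin{equation}\label{eq:smooth}
\E f(\tau^+)-\E f(\tau^-)=\mathcal O(a^2).
\end{equation}
Put $D_k=\E\zeta(\tau^+)-\E\zeta(\tau^-)$ and $\Psi=\E\psi(\|\vb W\|^2)$.

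The mixture of $\tau^-$ and $\tau^+$ with weights $1-p_k/2$ and $p_k/2$ is also the equal mixture of $\|\vb W_k\|^2$ and $\|\vb W\|^2$. Its mean is at most $1$. By \eqref{eq:point} and \eqref{eq:smooth}, the mean of $H$ under this mixture is at most $2\E\phi(\tau^+)-1-\beta^2\Psi/2+\mathcal O(a^2)$. Applying \eqref{eq:var} to $aF_{\vb e}$, the terms in $\E\phi(\tau^+)$ cancel, and
\begin{equation}\label{eq:key}
\frac{\gamma_k^2}{p_k^2}\ge a^2+\frac{a^2\beta^2\Psi}2+2a\beta D_k+\frac{4a^2}d\E[\tau^+\phi'(\tau^+)]-a^3\E|\phi(\tau^+)\zeta(\tau^+)|-\mathcal O(a^4).
\end{equation}
All terms after the second are $\mathcal O(a^3)$. Along a subsequence on which $\Psi$ is bounded away from zero, \eqref{eq:key} already exceeds the claimed bound. We may therefore assume $\Psi\to0$.

Then $\|\vb W\|\to1$ in probability. Since $\E\|\vb W_k^+-\vb W\|^2\le\sigma^2/s$, also $\tau^+\to1$ in probability, uniformly in $k$. As $\phi'(1)=-\alpha$ and $\zeta(1)=0$, \eqref{eq:key} becomes
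\begin{equation}\label{eq:key2}
\gamma_k^2/p_k^2\ge a^2+2a\big(\beta D_k-2\alpha a/d\big)-o(a^3).
\end{equation}

\textit{Step 3: Some user's noise is visible.} Let $\Theta=e^{1-\|\vb W\|^2}$, which is bounded and tends to $1$ in probability. Using $e^x-1\ge x$,
\begin{align*}
\sum_{k=1}^Kp_kD_k&=\sum_{k=1}^K\E\big[e^{1-\|\vb W_k\|^2}-\Theta\big]
=\sum_{k=1}^K\E\Big[\Theta\big(e^{2\langle\vb W,\boldsymbol\xi_k\rangle-\|\boldsymbol\xi_k\|^2}-1\big)\Big]\\
&\ge2\E\big[\Theta\|\vb W\|^2\big]-2\E\big[\Theta\langle\vb W,\boldsymbol\xi_0\rangle\big]-\E\Big[\Theta\sum_{k=1}^K\|\boldsymbol\xi_k\|^2\Big].
\end{align*}
The first term tends to $2$ by bounded convergence. The second tends to $0$, because $\Theta\|\vb W\|$ is bounded and $\E\|\boldsymbol\xi_0\|^2=N_0/s$. The last expectation is at most $1+\E[(\Theta-1)_+\sum_k\|\boldsymbol\xi_k\|^2]$. To bound the excess, fix $M>1$ and split the sum according to whether $\|\boldsymbol\xi_k\|\le M$.

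By independence, the sum of the terms with $\|\boldsymbol\xi_k\|\le M$ has second moment at most $1+M^2$. By the Cauchy--Schwarz inequality, it contributes $o(1)$.

For the other terms, note that $(\Theta-1)_+\le2$ and that it vanishes unless $\|\vb W\|<1$. Together with $\|\boldsymbol\xi_k\|>M$, this forces $\|\vb W_k\|>M-1$. That event is independent of $\boldsymbol\xi_k$ and has probability at most $(M-1)^{-2}$. So these terms contribute at most $2/(M-1)^2$.

Letting $M\to\infty$ gives $\liminf\sum_kp_kD_k\ge1$. Some user therefore has $D_k\ge(1-o(1))b$. For that user, \eqref{eq:key2} and \eqref{eq:angle} give $\gamma_k^2/p_k^2\ge a^2+2a^2v^*-o(a^3)$. The sequence of admissible noise laws was arbitrary, so the converse follows. \hfill$\square$

\end{document}
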